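\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{\bf Screening under Truncation, and Near-Linear-Cost Sampling of Truncated Mat\'ern Fields after Polynomial Pre-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable methods for truncated multivariate normal (TMVN) distributions assume that the screening effect of Gaussian processes persists after truncation. We prove that it does. For periodic Mat\'ern fields in $d$ dimensions with integer $\nu+d/2$ and no nugget, at $n$ quasi-uniform sites, every TMVN distribution is within total variation $\varepsilon$ of its own Vecchia approximation with $O(\log^d(n/\varepsilon))$ neighbors, whatever the truncation limits. A multi-resolution form of screening holds for every smoothness $\nu$ and dimension, with or without a nugget. For polynomially separated sites and polynomially bounded input, it implies that the covariance matrix of the truncated field has, up to a constant spectral factor, a square root with polylogarithmically many nonzeros per row. With this factor as preconditioner, exact Hamiltonian Monte Carlo produces nearly uncorrelated TMVN samples at expected cost $n\,\mathrm{polylog}(n/\varepsilon)$ each. The factor and the starting point come from a one-time pre-processing stage, whose cost is polynomial in $n$ but is not shown to be near-linear.
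\end{abstract}

\section{Introduction}

A Gaussian process (GP) observed through detection limits, binary responses or inequality constraints has a truncated multivariate normal (TMVN) posterior. Predictions and likelihood gradients are averages over this posterior, so inference requires many samples from it. The difficult case is a dense design, where the covariance matrix is badly conditioned and a single constraint can move the whole field.

The standard exact sampler is minimax exponential tilting (MET; Botev, 2017), which builds on Genz (1992). Cao and Katzfuss (2023) combined MET with the approximation of Vecchia (1988) and reduced the cost of a \emph{proposal} to $O(n)$. This does not bound the cost of an accepted sample. Acceptance rates are observed to decay exponentially in $n$ (Cao and Katzfuss, 2024), and Ridgway (2016) proved exponential variance growth for the untilted estimator in an autoregressive example. Markov chain methods have other limitations. The Gibbs-sampler bound of Ascolani et al.\ (2024) is proportional to the condition number, which is of order $n^{1+2\nu/d}$ for a Mat\'ern field on a grid in the unit cube. The multigrid theory of Kazashi et al.\ (2024) is independent of the mesh but concerns Gaussian targets. General log-concave samplers (e.g., Lov\'asz and Vempala, 2006) need polynomial, but far from linear, time per sample.

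To get around low acceptance rates, Cao and Katzfuss (2023, 2024) proposed regional and nearest-neighbor samplers. These rest on the idea that the screening effect (Stein, 2011), by which nearby values make distant ones nearly irrelevant, also holds for TMVN distributions. Their evidence is numerical. Exponential screening is a theorem for Gaussian fields (Sch\"afer, Sullivan and Owhadi, 2021; Sch\"afer, Katzfuss and Owhadi, 2021). Truncation, however, introduces arbitrarily stiff non-Gaussian terms, and conditional independence can no longer be read from an inverse covariance matrix.

We prove screening under truncation and use it to bound the cost of an effective sample. There are three main results.
\begin{enumerate}
\item For periodic Mat\'ern fields with integer $\nu+d/2$, no nugget and polynomially separated sites, point values screen exponentially, uniformly over all truncation limits (Theorem~\ref{thm:screen}).
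\item For every $\nu$ and $d$, with or without a nugget, the covariance matrix of the truncated field has an approximate square root with polylogarithmically many nonzeros per row (Theorem~\ref{thm:factor}). The sites may be arbitrary apart from polynomial separation. The nugget, the finite limits and the reciprocals of the nonzero interval widths must be polynomially bounded.
\item Under the same assumptions, and after polynomial-time pre-processing, nearly uncorrelated TMVN samples cost $n\,\mathrm{polylog}(n/\varepsilon)$ each in expectation (Theorem~\ref{thm:main}).
\end{enumerate}
We know of no earlier near-linear bound on the cost per effective sample that covers smooth, nugget-free fields on dense designs with general limits. We do not obtain near-linear cost for the \emph{first} sample. The pre-processing depends on the limits, though not on the number of samples.

Several of the tools are borrowed. Exponential weights go back to Combes and Thomas (1973), and the transfer of elliptic estimates to convex non-Gaussian measures to Helffer and Sj\"ostrand (1994). Our latent model is a multi-resolution process convolution (Higdon, 2002; Katzfuss, 2017). The covariance identity \eqref{eq:identity} is an instance of stochastic localization (Eldan, 2013), and we subsample it as in Spielman and Srivastava (2011). The dynamics are those of Pakman and Paninski (2014), and their analysis adapts the divergence-equation approach to hypocoercivity (Cao, Lu and Wang, 2023; Eberle and L\"orler, 2024). The main new step is to deduce from screening that each term of \eqref{eq:identity} depends on few variables, and therefore has small leverage.

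Section~\ref{sec:coupling} gives the coupling behind all of our screening estimates. Section~\ref{sec:point} treats screening by point values. Section~\ref{sec:factor} constructs the sparse factor, and Section~\ref{sec:sampling} the sampler. Section~\ref{sec:conc} discusses what remains open. The proofs are collected in the appendix.

\section{A Coupling View of Screening}\label{sec:coupling}

Fix limits $-\infty\le a_i\le b_i\le\infty$. For a positive definite $Q$, let $\mathrm{TN}(\beta,Q)$ be the distribution with density proportional to
\[
\exp\big(-\tfrac12x^\top Qx+\beta^\top x\big)\,1\{a\le x\le b\}.
\]
If $a_i=b_i\in\R$, then $x_i$ is held at that value and the density refers to the remaining, \emph{free}, coordinates. This covers partially censored data. Our target is $\mathrm{TN}(0,\Sigma^{-1})$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

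\begin{proposition}\label{prp:coupling}
There is a coupling of $x\sim\mathrm{TN}(\beta,Q)$ and $x'\sim\mathrm{TN}(\beta',Q)$ with the following property. If $H$ is positive diagonal, $\alpha>0$, and $v^\top HQH^{-1}v\ge\alpha|v|^2$ for all $v$, then almost surely
\[
|H(x-x')|\le|H(\beta-\beta')|/\alpha .
\]
\end{proposition}

The hypothesis involves only the Gaussian precision matrix. Any decay estimate obtained from it, by letting $H$ grow exponentially in space, thus holds for all limits at once.

\section{Screening by Point Values}\label{sec:point}

In this section the sites $s_1,\dots,s_n$, $n\ge2$, lie on the torus $\R^d/\mathbb Z^d$, which removes boundary effects. Let
\begin{equation}\label{eq:torus}
\Sigma_{ik}=\sum_{\xi\in2\pi\mathbb Z^d}(\kappa^2+|\xi|^2)^{-\omega}\cos\big(\xi^\top(s_i-s_k)\big),\qquad\omega=\nu+d/2,
\end{equation}
where $\nu,\kappa>0$. The fill distance of a set of sites is the largest distance from a point of the torus to that set.

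\begin{theorem}\label{thm:screen}
Suppose that $\omega$ in \eqref{eq:torus} is an integer and that the sites are at least $n^{-A}$ apart. There are $C,\gamma>0$, depending only on $(d,\nu,\kappa,A)$, such that the following hold for $\pi=\mathrm{TN}(0,\Sigma^{-1})$ and all limits $a,b$.

(a) If the sites in $\cO$ have fill distance at most $h$ and $i\notin\cO$, then
\[
\TV\big(\pi(x_i\mid x_\cO),\pi(x_i\mid x'_\cO)\big)\le n^C\sum_{k\in\cO}e^{-\gamma|s_i-s_k|/h}\,|x_k-x'_k| .
\]

(b) Let $h_i$ be the fill distance of $s_1,\dots,s_{i-1}$, and let $\cC_i=\{k<i:|s_k-s_i|\le\rho h_i\}$. Then
\[
\TV\Big(\pi,\ \prod_{i=1}^n\pi(x_i\mid x_{\cC_i})\Big)\le n^Ce^{-\gamma\rho}.
\]
If the sites are in maximin order and their fill distance is at most $A$ times their minimum separation, error $\varepsilon$ is reached with $|\cC_i|\le C\log^d(n/\varepsilon)$.
\end{theorem}

The number of neighbors has the same order as in the Gaussian theory. The conditional distributions in (b) still account for the constraints at all later sites. The theorem therefore justifies discarding distant \emph{values}. It does not justify keeping only the $m$ nearest \emph{constraints}, as Cao and Katzfuss (2024) also do. For the earliest sites, the radius $\rho h_i$ covers the entire design, so (b) alone does not give a fast sampler.

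\section{A Sparse Factor of the Truncated Covariance}\label{sec:factor}

From here on the smoothness is arbitrary, and the design may have boundaries, holes and clusters.

\begin{assumption}\label{ass}
Fix $d\ge1$ and $\nu,\kappa,A>0$. The sites $s_1,\dots,s_n\in\R^d$, $n\ge2$, are at least $n^{-A}$ apart. The covariance is $\Sigma_{ik}=K(s_i-s_k)+\tau_0^2\,1\{i=k\}$, where $0\le\tau_0\le n^A$ and
\begin{equation}\label{eq:matern}
K(s)=\int_0^\infty r^{\nu-1}\exp\big(-\kappa^2r-|s|^2/(4r)\big)\,dr
\end{equation}
is, up to a constant factor, the Mat\'ern kernel with smoothness $\nu$. Every finite limit has absolute value at most $n^A$. Every width $b_i-a_i$ is zero or at least $n^{-A}$.
\end{assumption}

Given $\varepsilon\in(0,1/2)$, put $L=C_1\log(n/\varepsilon)$. The positive constants $C,c,\gamma$ depend only on $(d,\nu,\kappa,A)$. The letter $P$ denotes a quantity of the form $(nL)^C$, which may change from line to line. We call a quantity \emph{negligible} if it is at most $Pe^{-cL}$. The constant $C_1$ is chosen last, so that negligible quantities are smaller than $\varepsilon/P$.

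\subsection{A multi-resolution representation}

For $\ell=0,1,\dots$, let $r_\ell=Le^{-\ell/L}$ and $w_\ell=L^{-1}r_\ell^\nu e^{-\kappa^2r_\ell}$. Let $J=O(L^2)$ be the first index with $r_J\le n^{-2A}/L$, and set $\tau^2=\tau_0^2+\sum_{\ell\ge J}w_\ell\ge1/P$. An \emph{atom} of level $\ell<J$ is a function
\[
s\mapsto w_\ell^{1/2}(\pi L)^{-d/4}\,e^{-|s-y|^2/(2r_\ell)}\,1\{|s-y|^2\le Lr_\ell\},\qquad y\in(r_\ell/L)^{1/2}\mathbb Z^d,
\]
that is nonzero at some site. Let $G_\ell$ hold the values of the level-$\ell$ atoms at the sites, and let $G=[G_0,\dots,G_{J-1}]$. Each row of $G$ has at most $L^C$ nonzeros. Consider the model
\begin{equation}\label{eq:latent}
\eta\sim\N(0,I),\qquad x\mid\eta\sim\N(G\eta,\tau^2I).
\end{equation}
Let $X\in\R^p$ consist of $\eta$ and the free coordinates of $x$, so that $p\le nL^C$. Write $\mu$ for the distribution of $X$ given $a\le x\le b$, and $\Gamma$ for its covariance matrix. Then $\mu=\mathrm{TN}(\beta,\Omega)$ for explicit $\beta$ and $\Omega$, and a product with $\Omega$ costs at most $nL^C$ operations.

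\begin{proposition}\label{prp:latent}
Under Assumption~\ref{ass}, the total variation distance between $\mathrm{TN}(0,\Sigma^{-1})$ and the distribution of $x$ under $\mu$ is negligible. Moreover, $I/P\preceq\Gamma\preceq\Omega^{-1}\preceq PI$, $\E|X|^2\le P$, and $|X|\le P$ except with negligible probability.
\end{proposition}

\subsection{Screening by coarse resolutions}

We reveal the levels from coarse to fine, each one gradually. Once $\eta_{<\ell}$ is known, we observe $Y_t=t\eta_\ell+W_t$, where $W$ is an independent Brownian motion. Put
\begin{equation}\label{eq:z}
q=1/(1+t),\qquad z=(\eta_{<\ell},\,qY_t,\,0).
\end{equation}
Let $D$ be diagonal, with entries $0$, $q$ and $1$ on levels below, at and above $\ell$. The conditional distribution $\mu_z$ of $X$ is obtained by replacing the prior in \eqref{eq:latent} by $\eta\sim\N(z,D)$ and then truncating. For an atom $j$ of level $\ell$, define the \emph{response}
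\[
R_j(z)=\frac{\partial}{\partial z_j}\E_{\mu_z}[X]=q^{-1}\Cov_{\mu_z}(X,\eta_j)\in\R^p,
\]
whose dependence on $q$ is suppressed. The support of an atom is the set of sites where it is nonzero, and the support of $x_i$ is $\{s_i\}$. Let $\mathrm d(\cdot,\cdot)$ be the distance between supports. Let $\mathcal B_j$ be the set of atoms $k$ of level at most $\ell$ with $\mathrm d(k,j)\le3Lr_\ell^{1/2}$. Each level contributes $O(L^{3d/2})$ such atoms, so $|\mathcal B_j|\le L^C$.

\begin{proposition}\label{prp:response}
Under Assumption~\ref{ass}, the following hold for all $q\in(0,1]$ and all $z,z'$ supported on levels at most $\ell$.

(a) For every coordinate $\alpha$ of $X$, $|R_j(z)_\alpha|\le P\exp(-\gamma\,\mathrm d(\alpha,j)/r_\ell^{1/2})$. The entries at atoms of level below $\ell$ are zero.

(b) $|R_j(z)-R_j(z')|\le(P/q)\big\{\max_{k\in\mathcal B_j}|z_k-z'_k|+e^{-\gamma L}(1+|z-z'|)\big\}$.
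\end{proposition}

\subsection{Constructing the factor}

The conditional mean of $X$ is a martingale during the revealing process. Its quadratic variation gives
\begin{equation}\label{eq:identity}
\Gamma=\sum_j\int_0^1\E\big[R_j(z)R_j(z)^\top\big]\,dq+\E\,\Cov(X\mid\eta),
\end{equation}
and the last term is diagonal. By Proposition~\ref{prp:response}(a), this writes $\Gamma$ as a mixture of nearly sparse rank-one matrices. Part (b) will show that polylogarithmically many draws per atom approximate the mixture in every direction.

\begin{algo}[Pre-processing]\label{alg:pre}
The parameters are $q_0=1/P$ and $N_c=L^C$.
\begin{enumerate}
\item For each atom $j$, of level $\ell$, repeat the following $N_c$ times independently.
\begin{enumerate}
\item Draw $\log q$ uniformly from $[\log q_0,0]$, draw $X\sim\mu$, and form $z$ by \eqref{eq:z}.
\item Estimate $R_j(z)$ by Monte Carlo under $\mu_z$. Set to zero its entries at coarser levels and those with $\mathrm d(\alpha,j)>Lr_\ell^{1/2}$.
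\item Multiply by $\frac12\{q\log(1/q_0)/N_c\}^{1/2}$ and append the result as a column of $S$.
\end{enumerate}
\item For each free site $i$, append an estimate of $\frac12\{\E\Var(x_i\mid\eta)\}^{1/2}$ times the coordinate vector of $x_i$.
\end{enumerate}
All draws are made with a general polynomial-time log-concave sampler.
\end{algo}

\begin{theorem}\label{thm:factor}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:pre} runs in time $(nL)^C$ and returns a matrix $S$ with at most $L^C$ nonzeros per row. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:factor}
\tfrac18\Gamma\preceq SS^\top\preceq\tfrac12\Gamma .
\end{equation}
\end{theorem}

The rows of $S$ that belong to sites form a sparse factor for the covariance of the truncated field $x$. The Vecchia factor of the prior cannot play this role, because truncation may shrink some directions by a power of $n$ and leave others unchanged.

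\section{Sampling at Near-Linear Cost}\label{sec:sampling}

Given \eqref{eq:factor}, the bound $\Gamma\preceq\Omega^{-1}$ implies $S^\top\Omega S\preceq I/2$. The following transition is therefore well defined.

\begin{algo}[One transition from $X$]\label{alg:hmc}
With probability $1/2$, stay at $X$. Otherwise:
\begin{enumerate}
\item Draw $w\sim\N\big(S^\top(\Omega X-\beta),\,I-S^\top\Omega S\big)$ and set $y=X-Sw$.
\item Draw $v\sim\N(0,I)$ and $T\sim\mathrm{Uniform}(0,1)$. Follow $\dot w=v$, $\dot v=-w$ for time $T$. Whenever a coordinate $i$ of $y+Sw$ reaches a limit, reflect $v$ in the hyperplane orthogonal to the row $S_i$.
\item Return $y+Sw$.
\end{enumerate}
\end{algo}

Each property of $S$ has its own use. The lower bound in \eqref{eq:factor} makes the chain mix. The upper bound limits the expected number of reflections to $O(1)$ per site. Sparsity makes each reflection cheap. We count real arithmetic, elementary functions, and uniform or normal draws at unit cost.

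\begin{proposition}\label{prp:gap}
If \eqref{eq:factor} holds, Algorithm~\ref{alg:hmc} is reversible with respect to $\mu$ and has absolute spectral gap at least $c/\log p$.
\end{proposition}

\begin{proposition}\label{prp:cost}
Suppose that Assumption~\ref{ass} holds, that $S$ is as in Theorem~\ref{thm:factor}, and that $X\sim\mu$. Algorithm~\ref{alg:hmc} has an implementation that agrees with it outside an event of negligible probability. The expected number of operations outside that event is at most $nL^C$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\varepsilon\in(0,1/2)$. There is a sampler whose pre-processing takes time $O(\{n\log(n/\varepsilon)\}^C)$, retains $O(n\log^C(n/\varepsilon))$ numbers, and succeeds with probability at least $1-\varepsilon$. Given success, and for any $M$, its first $M$ outputs agree with probability at least $1-M\varepsilon$ with a stationary sequence $x^{(1)},\dots,x^{(M)}$ such that
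\begin{enumerate}
\item[(i)] each $x^{(k)}$ is within total variation $\varepsilon$ of $\mathrm{TN}(0,\Sigma^{-1})$;
\item[(ii)] $|\mathrm{corr}(f(x^{(j)}),g(x^{(k)}))|\le\varepsilon^{|j-k|}$ for all square-integrable $f,g$.
\end{enumerate}
The expected number of operations on the event of agreement is $O(Mn\log^C(n/\varepsilon))$.
\end{theorem}

By (ii), the variance of any Monte Carlo average over this sequence is at most $(1+\varepsilon)/(1-\varepsilon)$ times its variance under independent sampling. The comparison in (i) is with the exact Mat\'ern model, and the limits need not have been generated from that model.

\section{Conclusions}\label{sec:conc}

In the Mat\'ern settings studied here, box constraints do not destroy screening, however many of them are active. As a consequence, the truncated covariance has a sparse factor, and with that factor an effective sample has near-linear cost. Smoothness and dimension affect only the constants, the logarithmic factors and the pre-processing.

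The main open problem is the cost of pre-processing. We have not optimized its exponent or the powers of $\log n$, and we report no numerical experiments. Any $S$ with $S^\top\Omega S\prec I$ leaves $\mu$ invariant in Algorithm~\ref{alg:hmc}, so cheaper estimates of the factor can be tried without changing the stationary distribution. We also make no claim about relative-error estimation of the normalizing probability.

\appendix
\section{Proofs}

\subsection{Standard facts}

We use the following results on log-concave distributions.
\begin{enumerate}
\item[(F1)] $\mathrm{TN}(\beta,Q)$ has covariance at most $Q^{-1}$ (Brascamp and Lieb, 1976). In the norm defined by $Q$, its mean squared distance from the mode is at most the dimension, and Lipschitz functions have Gaussian tails (Bakry et al., 2014).
\item[(F2)] Marginals of log-concave distributions are log-concave. In dimension one or two, the density is at most $C(\det\Cov)^{-1/2}$. A log-concave variable $Z$ has exponential tails on the scale of its standard deviation (Lov\'asz and Vempala, 2007). Hence, for every event $\mathcal A$,
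\[
\E[(Z-\E Z)^2\mid\mathcal A]\le C\log^2\{e/\Pr(\mathcal A)\}\Var Z .
\]
\item[(F3)] A log-concave distribution on $\R^p$, $p\ge2$, has Poincar\'e constant at most $C\|\Cov\|\log p$ (Klartag, 2023).
\item[(F4)] If $Z$ has Poincar\'e constant $C_P$ and $Y\mid Z\sim\N(Z,I)$, then $\E\Var(f(Z)\mid Y)\ge\Var f(Z)/(1+C_P)$. This is the $\chi^2$ contraction of the proximal sampler (Chen et al., 2022).
\item[(F5)] Let a density be proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U\succeq I$. If $\E f=0$, there is a vector field $u$ with $\E[u^\top\nabla g]=\E[fg]$ for all $g\in C_c^\infty$ and $\E[\|\nabla u\|_F^2+|u|^2]\le\E f^2$. This is Bochner's identity for the solution of the Poisson equation (Bakry et al., 2014).
\end{enumerate}

\subsection{Proof of Proposition~\ref{prp:coupling}}

On the free coordinates, run the diffusion $dx=(\beta-Qx)dt+\sqrt2\,dW$ with normal reflection in the box. It has a unique strong solution (Tanaka, 1979) and stationary distribution $\mathrm{TN}(\beta,Q)$. Run the diffusion for $\beta'$ with the same $W$, and start each from its stationary distribution. Let $\Delta=x-x'$.

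Reflection pushes $x_i$ upward only when $x_i=a_i\le x'_i$, and downward only when $x_i=b_i\ge x_i'$. The same holds with $x$ and $x'$ exchanged. Reflection therefore never increases any $|\Delta_i|$, and
\[
\tfrac12\,d|H\Delta|^2\le\Delta^\top H^2(\beta-\beta'-Q\Delta)\,dt\le\big(|H\Delta|\,|H(\beta-\beta')|-\alpha|H\Delta|^2\big)dt .
\]
Thus $|H\Delta_t|\le e^{-\alpha t}|H\Delta_0|+|H(\beta-\beta')|/\alpha$. Take a subsequential weak limit of $(x_t,x'_t)$ as $t\to\infty$. The construction does not involve $H$. \qed

\subsection{Proof of Theorem~\ref{thm:screen}}

Let $Q=\Sigma^{-1}$. The reproducing-kernel inner product of \eqref{eq:torus} has the form $\langle f,g\rangle=\sum_{|\alpha|\le\omega}c_\alpha\int\partial^\alpha f\,\partial^\alpha g$ with $c_\alpha>0$. Denote its norm by $\|\cdot\|_*$. If $f$ is the minimum-norm interpolant of $u\in\R^n$ and $g$ is any interpolant of $u'$, then $u'^\top Qu=\langle f,g\rangle$. Disjoint smooth bumps interpolate any $u$ with norm at most $n^C|u|$. Hence $\|Q\|\le n^C$, and clearly $\|\Sigma\|\le n^C$.

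\emph{Weighted estimates.} For (a) it suffices to change a single $x_k$, $k\in\cO$, by an amount $\delta$. We claim that there is a positive diagonal $H$, with $H_{ii}$ within a constant factor of $e^{\gamma|s_i-s_k|/h}$, such that
\begin{equation}\label{eq:weighted}
u^\top H^2Qu\ge n^{-C}|Hu|^2,\qquad|u'^\top H^2Qu|\le n^C|Hu|\,|Hu'|
\end{equation}
for all $u,u'$ vanishing on $\cO'=\cO\setminus\{k\}$.

If $h$ exceeds a small constant, take $H=I$. Otherwise $\cO'$ has fill distance at most $5h$. By the zeros lemma of Narcowich et al.\ (2005), every $g$ vanishing on $\cO'$ then satisfies $\|\nabla^jg\|_{L^2}\le Ch^{\omega-j}\|g\|_*$ for $0\le j\le\omega$.

Let $\varphi$ be $\gamma|s-s_k|/h$ mollified at scale $h$, with $\gamma\le1$. Then $|\nabla^j\varphi|\le C\gamma h^{-j}$ for $1\le j\le\omega$. Set $H_{ii}=e^{\varphi(s_i)}$. For $|\alpha|\le\omega$, the Leibniz rule gives
\[
\big\|e^{\mp\varphi}\partial^\alpha(e^{\pm\varphi}g)-\partial^\alpha g\big\|_{L^2}\le C\gamma\sum_{j<|\alpha|}h^{j-|\alpha|}\|\nabla^jg\|_{L^2}\le C\gamma\|g\|_* .
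\]
For small $\gamma$, and $g,g'$ vanishing on $\cO'$, it follows that
\[
|\langle e^{-\varphi}g,e^\varphi g'\rangle-\langle g,g'\rangle|\le\tfrac12\|g\|_*\|g'\|_* .
\]
Let $g=e^\varphi f$, where $f$ is the minimum-norm interpolant of $u$. For any interpolant $g'$ of $Hu'$, we have $u'^\top H^2Qu=\langle e^{-\varphi}g,e^\varphi g'\rangle$. Taking $u'=u$ and $g'=g$ yields
\[
u^\top H^2Qu\ge\tfrac12\|g\|_*^2\ge|Hu|^2/(2\|\Sigma\|).
\]
Taking for $g'$ the bump interpolant yields $|u'^\top H^2Qu|\le n^C\|g\|_*|Hu'|$. With $u'=u$, these two bounds give $\|g\|_*\le n^C|Hu|$, and \eqref{eq:weighted} follows.

\emph{Part (a).} Given $x_\cO$, the other coordinates are TMVN with precision $Q_{\cO^c\cO^c}$. The change in $x_k$ shifts their linear term by $-\delta Q_{\cO^ck}$. By \eqref{eq:weighted} and Proposition~\ref{prp:coupling}, the two conditional distributions can be coupled so that the full difference $\Delta\in\R^n$ satisfies $|H\Delta|\le n^C|\delta|$.

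Given all other coordinates, $x_i$ is truncated normal with precision $Q_{ii}\ge1/\Sigma_{ii}$. By \eqref{eq:weighted}, its linear terms in the two copies differ by
\[
|(Q\Delta)_i-Q_{ii}\Delta_i|\le n^C|\delta|/H_{ii}.
\]
By (F1) and Pinsker's inequality, a change $\theta$ in the linear term moves such a distribution by at most $|\theta|/(2Q_{ii}^{1/2})$ in total variation. Averaging over the coupling proves (a).

\emph{Part (b).} By sequential coupling, the distance is at most
\[
\sum_i\E_\pi\TV\big(\pi(x_i\mid x_{1:i-1}),\pi(x_i\mid x_{\cC_i})\big).
\]
The second distribution is the average of $\pi(x_i\mid x'_{1:i-1})$, where $x'$ is a conditionally independent copy of $x$ given $x_{\cC_i}$. By (F1), $\E|x_k-x_k'|\le2\Sigma_{kk}^{1/2}$ for all limits, so (a) gives the bound.

In maximin order, let $l_i$ be the distance from $s_i$ to its predecessors. The predecessors are at least $l_i$ apart, and $h_i\le(1+A)l_i$. A volume count gives $|\cC_i|\le C\rho^d$ for $\rho\ge1$. \qed

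\subsection{Proof of Proposition~\ref{prp:latent}}

For $0\le\ell\le J$, define
\[
K_\ell(s)=\sum_{j\ge\ell}w_je^{-|s|^2/(4r_j)},\qquad\hat\Sigma_\ell=\sum_{\ell\le j<J}G_jG_j^\top+\tau^2I,
\]
and let $\Sigma_\ell$ be the kernel matrix of $K_\ell$ plus $\tau_0^2I$.

After the substitution $r=e^u$, the integrand in \eqref{eq:matern} is analytic for $|\mathrm{Im}\,u|\le1$. Its absolute integrals along horizontal lines are bounded uniformly in $s$. The trapezoidal rule with step $1/L$ thus has error $O(e^{-cL})$ (Trefethen and Weideman, 2014). The nodes with $r>L$ contribute negligibly. Hence $\|\Sigma-\Sigma_0\|$ is negligible.

Next,
\[
e^{-|s-s'|^2/(4r)}=(\pi r)^{-d/2}\int e^{-|s-y|^2/(2r)}e^{-|s'-y|^2/(2r)}\,dy .
\]
By Poisson summation, replacing this integral by a sum with spacing $(r/L)^{1/2}$ has error $O(e^{-cL})$, and so does truncating the atoms. Levels $j\ge J$ contribute $O(e^{-L/4})$ off the diagonal. Hence $\|\Sigma_\ell-\hat\Sigma_\ell\|$ is negligible for each $\ell$. Since $\hat\Sigma_0\succeq I/P$, so is $\|\Sigma^{-1}-\hat\Sigma_0^{-1}\|$.

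The eigenvalues of $\Sigma$, $\hat\Sigma_0$ and $\Omega$ lie in $[1/P,P]$, and the box contains a point of norm at most $P$. The modes of the three truncated distributions therefore have norm at most $P$, and (F1) gives the moment and tail bounds for each. On $\{|x|\le P\}$, the unnormalized log-densities for $\Sigma$ and $\hat\Sigma_0$ differ negligibly. This proves the total variation claim.

It remains to bound $\Gamma$ from below. When $|\eta|\le P$, each free $x_i$ has conditional variance at least $1/P$, by the assumptions on the limits. By (F2), its marginal density is at most $P$. So with probability at least $1/2$, the box contains a ball of radius $1/P$ around $X$ on which the density varies by a factor of at most two. At such a point, the conditional density along any line is at most $P$. The expected conditional variance along lines in any fixed direction is therefore at least $1/P$. \qed

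\subsection{Proof of Proposition~\ref{prp:response}}

\emph{Weighted estimates.} Let $H=\mathrm{diag}(e^{\lambda^\top s_i})$, where $|\lambda|\le\gamma r_\ell^{-1/2}$ and $\gamma\le1$. The symmetric part of $H\Sigma_\ell H^{-1}$ is $\tau_0^2I$ plus the kernel matrix of $K_\ell(s)\cosh(\lambda^\top s)$. This kernel has Fourier transform
\[
\sum_{j\ge\ell}m_j\,e^{r_j|\lambda|^2}\cos(2r_j\lambda^\top\xi)\ \ge\ \sum_{j\ge\ell}m_j\big(1-2e\gamma^2r_j|\xi|^2\big),\qquad m_j=w_j(4\pi r_j)^{d/2}e^{-r_j|\xi|^2}.
\]
Put $t_j=r_j(\kappa^2+|\xi|^2)$. For fixed $\xi$, $m_j$ is proportional to $t_j^\omega e^{-t_j}$, where $\omega=\nu+d/2$.

We have $\sum m_jt_j\le C\sum m_j$. This is immediate if $t_\ell\le1$. Otherwise, since $t_j$ is geometric with ratio $e^{-1/L}$, we have $\sum t_j^{\omega+1}e^{-t_j}\le CL$ and $\sum_{t_j\le1}t_j^\omega e^{-t_j}\ge cL$. For small $\gamma$, the transform is thus at least half that of $K_\ell$, and $v^\top H\Sigma_\ell H^{-1}v\ge\frac12v^\top\Sigma_\ell v$.

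The matrix $H(\Sigma_\ell-\hat\Sigma_\ell)H^{-1}$ is negligible. Indeed, for sites within distance $2(Lr_\ell)^{1/2}$, the weight multiplies a negligible entry by at most $e^{2\sqrt L}$. At distance $ur_\ell^{1/2}$ with $u>2\sqrt L$, the entry of $\hat\Sigma_\ell$ vanishes and the weighted entry of $\Sigma_\ell$ is at most $Ce^{u-u^2/4}$. These bounds also give $\|H\hat\Sigma_\ell H^{-1}\|\le P$.

The same estimates apply to $\hat\Sigma_{\ell+1}$, and hence to
\[
\bar\Sigma=GDG^\top+\tau^2I=q\hat\Sigma_\ell+(1-q)\hat\Sigma_{\ell+1}.
\]
So $H\bar\Sigma H^{-1}$ has norm at most $P$ and symmetric part at least $I/P$. Its inverse $H\bar\Sigma^{-1}H^{-1}$ then has the same two properties.

\emph{Coupling.} Under $\mu_z$, we have $x\sim\mathrm{TN}(\bar\Sigma^{-1}Gz,\bar\Sigma^{-1})$. Suppose the prior mean $Gz$ changes by $\delta$ at one site $k$. Apply Proposition~\ref{prp:coupling} with $\lambda$ parallel to $s_i-s_k$. The coupling does not depend on $\lambda$, so
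\[
|x_i-x_i'|\le P|\delta|\exp(-\gamma|s_i-s_k|/r_\ell^{1/2})\quad\text{for all }i.
\]
For a general change of the mean, glue these couplings over the sites.

Given $x$, the vector $\eta-z$ equals $DG^\top\bar\Sigma^{-1}(x-Gz)$ plus Gaussian noise whose distribution depends on neither $x$ nor $z$. Use the same noise in both copies. The weighted norm bound gives $|(\bar\Sigma^{-1})_{ik}|\le P\exp(-\gamma|s_i-s_k|/r_\ell^{1/2})$. Write $\tilde X$ for $X$ minus its prior mean $(z,Gz)$. By the triangle inequality for distances between sites, almost surely
\begin{equation}\label{eq:sup}
|\tilde X_\alpha-\tilde X'_\alpha|\le P\sum_k\exp\big(-\gamma\,\mathrm d(\alpha,k)/r_\ell^{1/2}\big)|z_k-z_k'| .
\end{equation}

Taking expectations in \eqref{eq:sup} proves (a). The prior mean contributes only where $\mathrm d(\alpha,j)=0$, and coarser coefficients are constant under $\mu_z$.

For (b), entries with $\mathrm d(\alpha,j)>Lr_\ell^{1/2}$ are at most $Pe^{-\gamma L}$ by (a). Consider any other $\alpha$ that is a site or an atom of level at least $\ell$. Its support has diameter at most $2(Lr_\ell)^{1/2}\le Lr_\ell^{1/2}$. Hence $\mathrm d(\alpha,k)\ge Lr_\ell^{1/2}$ for every atom $k\notin\mathcal B_j$ of level at most $\ell$. All coordinates have standard deviation at most $P$ by (F1). Applying \eqref{eq:sup} to both arguments of $R_j(z)_\alpha=q^{-1}\Cov_{\mu_z}(\tilde X_\alpha,\tilde X_j)$ gives (b). \qed

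\subsection{Proof of Theorem~\ref{thm:factor}}

\emph{The identity.} While level $\ell$ is being revealed, the filtering equation reads
\[
d\,\E_{\mu_z}[X]=\Cov_{\mu_z}(X,\eta_\ell)\,d\tilde W_t=q\sum_jR_j(z)\,d\tilde W_{t,j},
\]
where $\tilde W$ is the innovation Brownian motion. As $t\to\infty$, this martingale converges in $L^2$ to $\E[X\mid\eta_{\le\ell}]$. Since $q^2dt=-dq$, the It\^o isometry and the law of total covariance give \eqref{eq:identity}.

By Propositions~\ref{prp:latent} and~\ref{prp:response}(a), we can choose $q_0=1/P$ so that the range $q<q_0$ contributes at most $\Gamma/20$ to \eqref{eq:identity}.

\emph{Leverage.} Fix $j$ and $q\ge q_0$. We show that, except with negligible probability,
\begin{equation}\label{eq:lev}
q\,R_j(z)^\top\Gamma^{-1}R_j(z)\le L^C .
\end{equation}
Except with negligible probability, $|z|\le P$. Partition this ball by a grid of mesh $1/P$ in the coordinates $\mathcal B_j$ only. By Proposition~\ref{prp:response}(b), the mesh can be chosen so that $|R_j(z)-R_j(z')|^2\le\lambda_{\min}(\Gamma)$ within each cell. There are at most $P^{|\mathcal B_j|}\le\exp(L^C)$ cells. Discard those whose probability is below $\exp(-L^C-L)$. Their total probability is at most $e^{-L}$.

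Let $\mathcal A$ be a remaining cell and let $\theta\in\R^p$. By (F1), $\Var_{\mu_z}(\eta_j)\le q$. The Cauchy--Schwarz inequality then gives $q(\theta^\top R_j(z))^2\le\Var_{\mu_z}(\theta^\top X)$. The event $\mathcal A$ is determined by $z$, and $\theta^\top X$ is log-concave under $\mu$. By (F2),
\[
q\,\E[(\theta^\top R_j(z))^2\mid\mathcal A]\le\E\big[(\theta^\top(X-\E X))^2\mid\mathcal A\big]\le L^C\,\theta^\top\Gamma\theta .
\]
On $\mathcal A$, the quantity $\theta^\top R_j(z)$ varies by at most $(\theta^\top\Gamma\theta)^{1/2}$. Hence $q(\theta^\top R_j(z))^2\le L^C\theta^\top\Gamma\theta$ for every $z\in\mathcal A$ and every $\theta$. This is \eqref{eq:lev}.

\emph{Concentration.} First suppose that Algorithm~\ref{alg:pre} uses exact draws and exact, untruncated responses. Replace by zero every column that violates \eqref{eq:lev}. This changes $S$ with negligible probability, and it changes $\E[SS^\top]$ negligibly. The matrix $4\Gamma^{-1/2}SS^\top\Gamma^{-1/2}$ is then a constant positive semidefinite matrix plus a sum of independent ones, each of norm at most $L^C/N_c$. By \eqref{eq:identity}, its mean lies between $0.9I$ and $I$. Its matrix variance is therefore at most $L^C/N_c$. By the matrix Bernstein inequality (Tropp, 2012), it deviates from its mean by more than $0.1$ with probability at most $2p\exp(-cN_c/L^C)$. This is negligible when $N_c$ is a large enough power of $L$.

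\emph{Computation and sparsity.} Since $\Gamma\succeq I/P$, entrywise errors of size $1/P$ in $S$ still leave \eqref{eq:factor} valid. The entries set to zero are negligible by Proposition~\ref{prp:response}(a).

On their free coordinates, $\mu$ and the $\mu_z$ with $q\ge q_0$ and $|z|\le P$ are explicit log-concave densities. Their precision eigenvalues lie in $[1/P,P]$, their linear terms and finite limits are at most $P$, and their widths are at least $1/P$. They can be sampled with negligible total variation error in time $P$ (Lov\'asz and Vempala, 2006). The required moments can thus be estimated to within $1/P$ from $P$ draws, with negligible failure probability.

Finally, the row of $S$ for a coordinate $\alpha$ involves only atoms $j$ whose level $\ell$ is no finer than that of $\alpha$ and for which $\mathrm d(\alpha,j)\le Lr_\ell^{1/2}$. There are $O(L^{3d/2})$ of these per level, and each gives $N_c$ columns. \qed

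\subsection{Proof of Proposition~\ref{prp:gap}}

\emph{Augmentation.} Without truncation, Step 1 gives $\E w=0$, $\Cov(w)=I$ and $\Cov(X,w)=S$, so $w$ and $y$ are independent. With truncation, the distribution $\pi_y$ of $w$ given $y$ is therefore $\N(0,I)$ restricted to the polyhedron $\mathcal K_y$ on which $y+Sw$ obeys the limits. The reflected flow preserves $\pi_y\otimes\N(0,I)$ and is symmetric under time reversal (Pakman and Paninski, 2014). Hence the chain is reversible.

As a function of $X$, the likelihood of $y$ is Gaussian with precision $(SS^\top)^{-1}-\Omega$. Observing $y$ thus amounts to observing $X$ with Gaussian noise of covariance at least $SS^\top\succeq\Gamma/8$. After whitening this noise, (F3) and (F4) give
\begin{equation}\label{eq:cons}
\E\Var(f(X)\mid y)\ge c\,\Var f(X)/\log p .
\end{equation}

\emph{A tangent vector field.} Fix $y$, and let $f$ be bounded on $\mathcal K_y$ with $\pi_y$-mean zero. Extend it by zero. Apply (F5) to $U=|w|^2/2+kV(w)$, where $V\ge0$ is smooth, convex and vanishes exactly on $\mathcal K_y$. As $k\to\infty$, the mass outside $\mathcal K_y$ tends to zero. A weak limit in $H^1(\pi_y)$ gives a field $u$ such that, under $\pi_y$,
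\[
\E[\|\nabla u\|_F^2+|u|^2]\le\E f^2,\qquad\E[u^\top\nabla g]=\E[fg]\quad\text{for all }g\in C_c^\infty .
\]
The test functions need not vanish on the boundary. Therefore $\mathrm{div}\,u-w^\top u=-f$, and $u$ has zero normal trace.

Because $S$ has full row rank, $\mathcal K_y$ is a product of intervals in suitable linear coordinates. In those coordinates, the trace condition says that each component of $u$ vanishes on the faces of its own interval. Thus $u$ is an $H^1(\pi_y)$ limit of smooth, compactly supported fields with the same property. The map $u\mapsto w^\top u$ is bounded from $H^1(\pi_y)$ to $L^2(\pi_y)$, by the logarithmic Sobolev inequality. The next calculation, made for smooth fields, therefore passes to the limit.

\emph{Mixing given $y$.} Put $\phi=v^\top u(w)$ and $\psi=v^\top\nabla u(w)\,v-w^\top u(w)$. Reflections leave $\phi$ unchanged, so $d\phi/dt=\psi$ along the flow. Write $\|\cdot\|_2$ for the stationary $L^2$ norm. Gaussian moments give
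\[
\E[\phi\mid w]=0,\qquad\E[\psi\mid w]=-f,\qquad\|\phi\|_2\le\|f\|_2,\qquad\|\psi\|_2^2\le\|f\|_2^2+2\E\|\nabla u\|_F^2\le3\|f\|_2^2 .
\]
Let subscripts denote time along the stationary flow. Then
\[
\E[(f_0-f_t)\phi_t]=\E[f_0(\phi_t-\phi_0)]=\int_0^t\E[f_0\psi_s]\,ds=-t\|f\|_2^2+\int_0^t\E[(f_0-f_s)\psi_s]\,ds .
\]
Hence $t\|f\|_2\le\|f_t-f_0\|_2+\sqrt3\int_0^t\|f_s-f_0\|_2\,ds$. Integrating over $t\in[0,1]$ and applying the Cauchy--Schwarz inequality gives $\E(f_T-f_0)^2\ge\|f\|_2^2/30$.

Averaging over $y$ and using \eqref{eq:cons} bounds the Dirichlet form of the chain below by $c\Var f/\log p$ for all bounded $f$. The holding step makes the spectrum nonnegative. \qed

\subsection{Proof of Proposition~\ref{prp:cost}}

In Step 1, use $L$ terms of the binomial series for $(I-S^\top\Omega S)^{1/2}$. This costs $nL^C$ and has negligible total variation error.

\emph{Counting events.} In Step 2 the process is stationary. At each time $X=y+Sw\sim\mu$, and $v\sim\N(0,I)$ is independent of $(y,w)$. We use the flux (Rice) formula. The expected number of visits to a hypersurface per unit time is the integral over it of the stationary density times the normal speed.

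Let $\sigma_i^2=\Gamma_{ii}$, so that $|S_i|\le\sigma_i$ by \eqref{eq:factor}. By (F2), the density of $x_i$ is at most $C/\sigma_i$, and $\dot x_i=S_iv$. So $x_i$ visits any given value $O(1)$ times in expectation. In particular, there are $O(1)$ reflections per site.

Call the distance from $x_i$ to its nearest finite limit its \emph{slack}, and put $\delta=e^{-L}$. We exclude two events.
\begin{enumerate}
\item[(E1)] At some time, two free sites both have slack at most $2\delta$. Either this holds at time zero, or one slack crosses $2\delta$ while the other is at most $2\delta$. Bivariate marginal densities are at most $P$, by (F2) and $\Gamma\succeq I/P$. The probability is therefore at most $P\delta$.
\item[(E2)] At some time, $|S_iv|>L|S_i|$ for some $i$. This must first occur at time zero, at a reflection, or by a continuous crossing. Under the flux measure at a limit of site $k$, the outgoing velocity has density proportional to $|S_kv|e^{-|v|^2/2}$ on a half-space. The first two cases thus have probability at most $Pe^{-L^2/4}$. Between reflections, $S_i\dot v=-S_iw$. The expected number of continuous crossings is therefore at most $Cn\,\E|w|\,e^{-L^2/2}\le Pe^{-L^2/2}$.
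\end{enumerate}

\emph{Simulation.} Store each pair $(w_k,v_k)$ with the time at which it was last changed. Its value at a later time is a rotation of the stored pair. Evaluating $x_i$, or reflecting at site $i$, then touches only the $L^C$ nonzeros of $S_i$.

Keep a priority queue of inspection times for the free sites that have a finite limit, and inspect each at time zero. If an inspection finds slack $\Delta>\delta$, schedule the next one after a wait of $\Delta/(2L|S_i|)$. Outside (E2), the slack stays in $[\Delta/2,3\Delta/2]$ during the wait, so no reflection is missed. If $\Delta\le\delta$, follow $x_i$ in closed form, including its reflections, until its slack reaches $2\delta$. Outside (E1), no other site reflects during this period, so the closed form is exact.

By the flux bound, each site has $O(1)$ such periods in expectation. Its number of completed waits is at most
\[
3L|S_i|\int_0^1\frac{1\{\mathrm{slack}_i(t)\ge\delta/2\}}{\mathrm{slack}_i(t)}\,dt .
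\]
The slack has density at most $C/\sigma_i$, so this has expectation at most $CL\log(P/\delta)\le CL^2$. The total expected cost, including queue operations and the final product $Sw$, is at most $nL^C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The pre-processing builds $G$, runs Algorithm~\ref{alg:pre}, and independently draws one starting point within negligible total variation of $\mu$. Call it successful if \eqref{eq:factor} holds. Between outputs, run $\lceil C\log p\,\log(1/\varepsilon)\rceil=O(L^2)$ transitions, and report the coordinates $x$.

Let $x^{(1)},x^{(2)},\dots$ be the outputs of the exact chain started from $\mu$. Proposition~\ref{prp:latent} gives (i). By Proposition~\ref{prp:gap}, the transition operator between consecutive outputs has norm at most $\varepsilon$ on mean-zero functions, which gives (ii). Proposition~\ref{prp:cost} and a union bound over the transitions give the probability of agreement and the cost. \qed

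\section*{References}
\begingroup\small
\setlength{\parindent}{-1em}\setlength{\leftskip}{1em}

\hspace*{-1em}Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. \emph{J. R. Stat. Soc. B} 79.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Cao, J. and Katzfuss, M. (2023). Linear-cost Vecchia approximation of multivariate normal probabilities. arXiv:2311.09426.

Cao, J. and Katzfuss, M. (2024). Scalable sampling of truncated multivariate normals using sequential nearest-neighbor approximation. arXiv:2406.17307.

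Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. \emph{Proc. COLT}.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34.

Eberle, A. and L\"orler, F. (2024). Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv preprint.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

Genz, A. (1992). Numerical computation of multivariate normal probabilities. \emph{J. Comput. Graph. Stat.} 1.

Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74.

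Higdon, D. (2002). Space and space-time modeling using process convolutions. In \emph{Quantitative Methods for Current Environmental Issues}. Springer.

Katzfuss, M. (2017). A multi-resolution approximation for massive spatial datasets. \emph{J. Amer. Statist. Assoc.} 112.

Kazashi, Y., M\"uller, E. and Scheichl, R. (2024). Multigrid Monte Carlo revisited: theory and Bayesian inference. arXiv:2407.12149.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.

Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{Proc. FOCS}.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74.

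Pakman, A. and Paninski, L. (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \emph{J. Comput. Graph. Stat.} 23.

Ridgway, J. (2016). Computation of Gaussian orthant probabilities in high dimension. \emph{Stat. Comput.} 26.

Sch\"afer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43.

Sch\"afer, F., Sullivan, T. J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} 19.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40.

Stein, M. L. (2011). When does the screening effect hold? \emph{Ann. Statist.} 39.

Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9.

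Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Rev.} 56.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. B} 50.

\endgroup
\end{document}
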